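\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theom}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Stabilizable profiles and exact convergence rates\\ for an ensemble of half-spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the profiles to which a continuum of Bloch equations, with Larmor frequency in a bounded interval, can be stabilized. Stabilization means here that the magnetization itself converges as $t\to+\infty$, and not only along a sequence of times. For almost everywhere, uniform or $H^1$ convergence the answer is the same: an $H^1$ profile is stabilizable, locally or globally, if and only if it is a constant point of the equator. For these targets, an explicit sampled feedback with two modes gives strong $H^1$ convergence from every $H^1$ initial profile. It uses the full state and unbounded controls; bounded controls cannot achieve this. We also characterize the algebraic rates. For $0<\gamma<1$, some control makes the $H^1$ distance to an equatorial point $O(t^{-\gamma})$ if and only if the initial profile lies in the Besov space $B^{1/(1-\gamma)}_{2,\infty}$. The feedback, tuned to $\gamma$, attains this rate.
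\end{abstract}

\section{Introduction}

\subsection{Stabilization of ensembles with continuous spectrum}

Li and Khaneja \cite{LK06,LK09} showed that one radio frequency field can approximately steer a continuum of spins with dispersed parameters. Beauchard, Coron and Rouchon \cite{BCR} studied the dispersion in the Larmor frequency as a model of a bilinear system with continuous spectrum. They proved that it is approximately controllable in $H^s$, $s<1$, and built explicit sequences of Dirac masses that bring small perturbations of a pole back to that pole.

The feedback problem was posed by Beauchard, Pereira da Silva and Rouchon \cite{BPR12}. They combine a periodic train of $\pi$ pulses with a Lyapunov feedback, and prove local convergence to the south pole for the weak $H^1$ topology. They ask whether the convergence can be strong, whether it can be semi-global, what the rate is, and whether it can be arbitrarily fast. In \cite{BPR13} they treat every $H^1$ target that avoids the equator, and observe that their strategy does not apply to the target $e_1$. In \cite{MPR}, the Dirac masses are replaced by adiabatic pulses for a local steering problem.

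The convergence in \cite{BPR12,BPR13} holds after a change of variables that undoes the $\pi$ pulses. The physical magnetization changes hemisphere at every pulse, so it approaches the target only along a sequence of times, as stated in \cite{BPR13}. For finitely many spins no flips are needed: Chittaro and Gauthier \cite{CG} stabilize the pole with a bounded feedback, and they also study countable ensembles. For a continuum, there are negative results on linear systems. The linearization at a pole is not asymptotically null controllable with integrable controls \cite[Proposition~1]{BCR}, and bounded linear feedbacks of finite rank cannot make a linear ensemble exponentially stable unless it already is \cite{SW}. These results do not decide the nonlinear question, since the nonlinearity is what restores controllability in \cite{BCR}.

This article identifies all the $H^1$ profiles at which the physical magnetization can be stabilized. They are the constant points of the equator, although these points are not equilibria. For these targets we answer the four questions above. The convergence is strong and global, the rate is dictated by the smoothness of the initial profile, and no control is arbitrarily fast on nonsmooth profiles.

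\subsection{The model}

Let $I=[\omega_*,\omega^*]$ be a bounded interval with $\omega_*<\omega^*$. The magnetization $M=(x,y,z)\in\SSS^2$ solves
\begin{equation}\label{bloch}
\frac{\partial M}{\partial t}(t,\omega)=\big(u(t)e_1+v(t)e_2+\omega e_3\big)\times M(t,\omega),\qquad \omega\in I,
\end{equation}
with initial profile $M^0\in H^1(I,\SSS^2)$. The equator is the circle $z=0$. A prime denotes $\partial/\partial\omega$, and $S(a)$ is the matrix of $m\mapsto a\times m$.

A \emph{control} is a pair $(u,v)\in L^1_{loc}([0,+\infty),\RR^2)$ together with impulses, finitely many in each bounded time interval. The impulse $a\in\mathrm{Span}(e_1,e_2)$ is a Dirac mass in $ue_1+ve_2$; it applies the rotation $\exp S(a)$ to all the spins. Several impulses may follow one another at the same instant. Solutions are right continuous, and $M^0$ is the state before any impulse. No bound is imposed on the control.

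We have $M(t,\omega)=U(t,\omega)M^0(\omega)$, where the propagator $U(t,\omega)\in SO(3)$ is an entire function of $\omega$. Thus $M(t)$ keeps the regularity of $M^0$.

Regularity is measured in the Besov spaces $B^s_{2,\infty}(I)$, $s>0$. Given any integer $m>s$, a function $f$ belongs to $B^s_{2,\infty}$ if and only if, for large integers $N$, it splits as
\begin{equation}\label{besov}
f=f_N+g_N,\qquad \|f_N\|_{H^m}=O(N^{m-s}),\qquad \|g_N\|_{L^2}=O(N^{-s}).
\end{equation}
One has $H^s\subset B^s_{2,\infty}\subset H^{s'}$ for $s'<s$. For $1<s<m$, $B^s_{2,\infty}$ is also the real interpolation space $(H^1,H^m)_{(s-1)/(m-1),\infty}$; see \cite{Triebel}.

\subsection{Outline}

We solve the following problem.

\medskip
\noindent{\bf Stabilization Problem.} Find the profiles $M_f\in H^1(I,\SSS^2)$ for which a control law gives $M(t)\to M_f$ as $t\to+\infty$, uniformly on $I$, for all $M^0$ in an $H^1$ neighborhood of $M_f$. For these profiles, find the largest basin of attraction and the achievable rates $t^{-\gamma}$, $0<\gamma<1$, in $H^1$.
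\medskip

Section~\ref{design} constructs the feedback for an equatorial target; its building blocks are justified in the appendices. Section~\ref{main} states the classification (Theorem~\ref{class}). It then proves global strong convergence with a rate (Theorem~\ref{feedback}), the optimality of this rate among all controls (Theorem~\ref{rate}), and the obstruction for all other targets (Theorem~\ref{obstruction}). Section~\ref{concl} lists some remaining questions.

\section{Feedback design near the equator}\label{design}

\subsection{Heuristics}

Suppose that the spins are close to a point $p$ and that the control makes them turn quickly around $p$. The drift $\omega e_3$ averages to $\omega p_3\,p$. A small transverse deviation $Z\in\CC$ then obeys $\dot Z\approx i\omega p_3Z+\Omega(t)$, where $\Omega$ is the remaining control. At time $t$, this control acts on the single Fourier mode $e^{-i\omega\sigma(t)}$ of the initial deviation, with $\sigma(t)=\int_0^tp_3$.

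If $p_3\neq0$, then $\sigma$ is monotone and half of the modes are never reached. If $p_3=0$, a tilt of $p$ by $\pm\eps$ moves $\sigma$ in either direction at speed $\eps$. In time $t$ one can then remove the modes up to the order $\eps t$. For $H^s$ data this leaves an $H^1$ error $\eps+(\eps t)^{1-s}$, whose minimum over $\eps$ is of order $t^{-(s-1)/s}$.

The design below makes this precise. It uses the Carr--Purcell--Meiboom--Gill echo train \cite{CP,MG} and coherent averaging \cite{HW}. The cancellation of Fourier coefficients by small impulses comes from \cite[Section~5]{BCR}; see also \cite{PK}.

\subsection{The tilted impulse train}

A rotation around $e_3$ and a change of time scale reduce the design to the target $e_1$ and to $I\subset(-\pi,\pi)$. We identify $c\in\CC$ with the vector $(0,\Re c,\Im c)$, and set $W=M-e_1$ and $Z=y+iz$. Since $|M|=1$,
\begin{equation}\label{sphere}
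x=1-\tfrac12|W|^2,\qquad W=Z-\tfrac12|W|^2e_1 .
\end{equation}
Let $D(\varphi)=\exp(\varphi S(e_1))$ and $A(c)=S(e_1\times c)$. Then
\begin{equation}\label{DA}
A(c)M=x\,c-(c\cdot M)\,e_1,\qquad D(\varphi)A(c)D(-\varphi)=A(e^{i\varphi}c).
\end{equation}
We use two elementary operations.
\begin{itemize}
\item The \emph{kick} $c=i|c|e^{i\varphi}$ consists of the impulses $-\varphi e_1$, $-|c|e_2$, $\varphi e_1$. Its propagator is $\exp A(c)$.
\item The \emph{shift} of sign $\pm$ and tilt $\eps\in(0,1]$ repeats $2n$ times the following cycle, where $\beta=\pm\arcsin\eps$: impulse $-\beta e_2$, free precession during $1/(2n\eps)$, impulse $\beta e_2$, impulse $\pi e_1$. It lasts $1/\eps$, and its propagator tends to $D(\pm\omega)$ as $n\to\infty$.
\end{itemize}
Let $\xi(\omega)=\sum_{|j|\le N}c_je^{ij\omega}$. The \emph{sweep} of $\xi$ consists of $N$ positive shifts, then the kicks $c_{-N},\dots,c_N$ with one negative shift between consecutive kicks, then $N$ positive shifts. It lasts $4N/\eps$. Set $G_{-N-1}=\Id$ and
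$$G_j(\omega)=\exp A(c_je^{ij\omega})\;G_{j-1}(\omega),\qquad |j|\le N.$$

Fix a design parameter $s>1$ and an integer $r\ge 2s+1$. Write $\TT=\RR/2\pi\mathbb Z$ and $|\xi|_1=\sum|c_j|$. The next two lemmas are proved in Appendix~\ref{appA}.

\begin{lm}\label{sweep}
Let $\eta>0$. For $n=n(N,\eps,\eta,r)$ large enough, the propagator of the sweep is within $\eta$ of $G_N$ in $C^r(I)$. At every intermediate stage, including between simultaneous impulses, it has the form
$$R\,\big(D(\sigma\omega)G_j(\omega)+\mathcal E(\omega)\big),$$
where $|\sigma|\le N$, $-N-1\le j\le N$, $\|\mathcal E\|_{C^r(I)}\le\eta$, and $R$ is a constant rotation with $|Re_1-e_1|\le2\eps$.
\end{lm}

With this choice of $n$, we say that the sweep has \emph{accuracy} $\eta$.

\begin{lm}\label{product}
There is $C=C(r)$ such that, if $|\xi|_1\le1$, then for all $j$ and all integers $0\le m\le r$,
$$\|G_j-\Id\|_{H^m(\TT)}\le C\|\xi\|_{H^m(\TT)},\qquad
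\|G_N-\Id-A(\xi)\|_{H^m(\TT)}\le C|\xi|_1\|\xi\|_{H^m(\TT)}.$$
\end{lm}

\subsection{The feedback law}\label{law}

Fix a real linear extension operator that is bounded from $H^m(I)$ to $H^m(\TT)$ for $0\le m\le r$, obtained by higher order reflections and a cutoff. Let $\Pi_Nf$ be the Fourier sum of order $N$ of the extension of $f$, taken componentwise. For integers $0\le a\le b\le r$,
\begin{equation}\label{JB}
\begin{gathered}
\|f-\Pi_Nf\|_{H^a}\le CN^{a-b}\|f\|_{H^b},\qquad
\|\Pi_Nf\|_{H^b(\TT)}\le CN^{b-a}\|f\|_{H^a},\\
|\Pi_Nf|_1\le C\|f\|_{H^1}.
\end{gathered}
\end{equation}
Norms are taken on $I$ unless $\TT$ is indicated.

The law depends on $s$ and on a second design parameter $\eps_0\in(0,1]$. It also involves an integer $\Lambda\ge2$ and two numbers $\delta,\mu_0\in(0,1]$, which will be fixed in terms of $s$ and $I$. The state is measured at the beginning of each step.

\step{First mode.} It is used as long as the measured state satisfies $\|M-e_1\|_{H^1}>\delta$. If $M(\omega_*)\ne e_1$, the step is a kick that sends $M(\omega_*)$ to $e_1$. Otherwise, set
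$$\mathcal L=\|M'\|_{L^2}^2,\qquad J=xZ'-x'Z,\qquad \mathcal J(\omega)=\int_{\omega_*}^\omega J,\qquad \mu=\frac{\mu_0}{1+\mathcal L}.$$
Take the least $N\ge1$ such that $\|J-(\Pi_N\mathcal J)'\|_{L^2}\le\frac12\|J\|_{L^2}$. The step is the sweep of $\xi=-\mu\Pi_N\mathcal J$ with tilt $1$ and accuracy $\mu^2\|J\|^2_{L^2}$.

\step{Second mode.} It starts at the first measurement with $\|M-e_1\|_{H^1}\le\delta$ and is never left. Its steps are numbered $k=0,1,\dots$. Let $M_k$ be the state at the beginning of step $k$, with associated $W_k$ and $Z_k$, and let $N_k=\Lambda^k$. Step $k$ is the sweep of $\xi_k$ with tilt $\eps_k$ and accuracy $\eta_k$, where
\begin{equation}\label{mode2}
\xi_k=-\Pi_{N_k}Z_k,\qquad \eps_k=\eps_0N_k^{1-s},\qquad \eta_k=\delta\eps_0N_k^{-s}.
\end{equation}

The first mode is a descent of the $H^1$ energy, in the spirit of \cite{BCR,BPR12}; the analogue of $J$ at the pole appears in the feedback of \cite{BPR12}. The following result is proved in Appendix~\ref{appB}.

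\begin{prp}\label{first}
If $\mu_0$ is small enough, depending only on $r$ and $I$, then for every $\delta>0$ and $M^0\in H^1(I,\SSS^2)$ the first mode is well defined and ends after finitely many steps.
\end{prp}

Step $k$ of the second mode lasts $4N_k^s/\eps_0$. Hence the closed loop solution is defined for all $t\ge0$, with finitely many impulses in bounded time.

\section{Main results}\label{main}

\subsection{The stabilizable profiles}

\begin{theom}\label{class}
For $M_f\in H^1(I,\SSS^2)$, the following properties are equivalent.
\begin{itemize}
\item[(i)] For every $M^0$ in some $H^1$ neighborhood of $M_f$, there is a control such that $M(t,\omega)\to M_f(\omega)$ as $t\to+\infty$ for almost every $\omega\in I$.
\item[(ii)] There is a sampled feedback law, with unbounded controls, such that $\|M(t)-M_f\|_{H^1}\to0$ as $t\to+\infty$ for every $M^0\in H^1(I,\SSS^2)$.
\item[(iii)] $M_f$ is a constant point of the equator.
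\end{itemize}
\end{theom}

Since $H^1$ convergence implies uniform convergence, (ii) implies (i), and the property required in the Stabilization Problem lies between them. Theorem~\ref{feedback} gives (iii)$\Rightarrow$(ii). The implication (i)$\Rightarrow$(iii) is proved at the end of Section~\ref{obs}.

\subsection{Global strong stabilization}

\begin{theom}\label{feedback}
Let $s>1$. There are constants $\Lambda,\delta,\mu_0,C$, depending only on $s$ and $I$, such that for every $\eps_0\in(0,1]$ and $M^0\in H^1(I,\SSS^2)$ the law of Section~\ref{law} has the following properties.
\begin{itemize}
\item[(a)] $\|M(t)-e_1\|_{H^1}\to0$ as $t\to+\infty$.
\item[(b)] If $\|M^0-e_1\|_{H^1}\le\delta$, then $\|M(t)-e_1\|_{H^1}\le C(\|M^0-e_1\|_{H^1}+\eps_0)$ for all $t\ge0$.
\item[(c)] If $M^0\in B^s_{2,\infty}$, in particular if $M^0\in H^s$, then $\|M(t)-e_1\|_{H^1}=O(t^{-(s-1)/s})$.
\end{itemize}
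\end{theom}

The term $\eps_0$ in (b) can be made as small as desired. It cannot be removed, because no control keeps the constant profile $e_1$ at rest.

\step{Proof:} Fix $\mu_0$ by Proposition~\ref{first}. The first mode lasts a finite time and multiplies $M^0$ by a smooth matrix, so it preserves $B^s_{2,\infty}$. It remains to study the second mode, which starts with $\|W_0\|_{H^1}\le\delta$. As in a Nash--Moser scheme, we estimate a low norm and a high norm together. Until $\Lambda$ is fixed in the third step, the constants $C$ do not depend on $k,\Lambda,\delta,\eps_0$ or $M^0$.

Set $\|f\|_N=\|f\|_{H^1}+N\|f\|_{L^2}$. For $N\ge1$ we have the standard inequalities
\begin{gather}
\|fg\|_N\le C\|f\|_{H^1}\|g\|_N,\qquad \|g\|_{L^\infty}\le CN^{-1/2}\|g\|_N,\label{alg}\\
\|fg\|_{H^m}\le C\big(\|f\|_{L^\infty}\|g\|_{H^m}+\|f\|_{H^m}\|g\|_{L^\infty}\big).\label{tame}
\end{gather}
Let $U_k$ be the propagator of step $k$, and let $\Gamma_k=U_{k-1}\cdots U_0$, with $\Gamma_0=\Id$. Thus $M_k=\Gamma_kM_0$. With $N_{-1}=1/\Lambda$, define
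\begin{gather*}
\rho_k=\|W_k\|_{N_{k-1}},\qquad \chi_k=N_{k-1}^{1-r}\|\Gamma_k-\Id\|_{H^r},\qquad d_k=\rho_k+\Lambda^{-s}\chi_k,\\
\kappa_k=\|W_0-\Pi_{N_k}W_0\|_{N_k}+N_k^{1-r}\|\Pi_{N_k}W_0\|_{H^r}+N_k\eta_k .
\end{gather*}
By \eqref{JB}, the sum of the first two terms of $\kappa_k$ is a seminorm of $W_0$ bounded by $C\|W_0\|_{H^1}$, and also by $CN_k^{1-r}\|W_0\|_{H^r}$. Density and interpolation give
\begin{equation}\label{kappa}
\kappa_k\le C(\|W_0\|_{H^1}+\delta\eps_0),\qquad \kappa_k\to0,\qquad
\kappa_k=O(N_k^{1-s})\ \text{ if }W_0\in B^s_{2,\infty}.
\end{equation}
In the first two steps we write $N=N_k$ and assume that
\begin{equation}\label{hyp}
d_j\le\Lambda^{-s-1}\qquad\text{for all } j\le k.
\end{equation}

\step{First step: the nonlinear remainder.} For $\Lambda$ large and $j\le k$, we have $|\xi_j|_1\le C\rho_j\le1$. Moreover $\|W_k\|_N\le\Lambda\rho_k$. Lemmas~\ref{sweep} and~\ref{product} and \eqref{JB} give
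\begin{gather}
\|U_j-\Id\|_{H^1}\le C(\rho_j+\eta_j)\quad(j\le k),\qquad \|U_k-\Id\|_{H^r}\le C(N^{r-1}\rho_k+\eta_k),\label{Uk}\\
\|U_k-\Id-A(\xi_k)\|_N\le C(\Lambda\rho_k^2+N\eta_k).\notag
\end{gather}
Since $A(\xi_k)e_1=\xi_k$, \eqref{sphere} yields $W_{k+1}=(Z_k-\Pi_NZ_k)+Q_k$, where
$$Q_k=-\tfrac12|W_k|^2e_1+\big(U_k-\Id-A(\xi_k)\big)e_1+(U_k-\Id)W_k .$$
By \eqref{alg} and \eqref{hyp},
$$\|Q_k\|_N\le C(\Lambda\rho_k^2+N\eta_k)\le C(\Lambda^{-s}\rho_k+\kappa_k).$$

\step{Second step: the high frequencies.} Let $f=\Pi_NW_0$ and $g=W_0-f$. Then $W_k=\Gamma_kg+V$, with $V=(\Gamma_k-\Id)(e_1+f)+f$. By \eqref{JB},
$$\|Z_k-\Pi_NZ_k\|_N\le\|W_k-\Pi_NW_k\|_N\le C\|\Gamma_kg\|_{H^1}+CN^{1-r}\|V\|_{H^r}.$$
The $U_j$ are orthogonal, so $\|\Gamma_k'\|_{L^2}\le\sum_{j<k}\|U_j'\|_{L^2}\le Ck$. Since $N\ge2^k$, \eqref{alg} gives
$$\|\Gamma_kg\|_{H^1}\le C(1+kN^{-1/2})\|g\|_N\le C\kappa_k .$$
The functions $f$ and $\Gamma_k$ are uniformly bounded, so \eqref{tame} gives $\|V\|_{H^r}\le C(\|\Gamma_k-\Id\|_{H^r}+\|f\|_{H^r})$. Together with the first step, this proves
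$$\rho_{k+1}\le C\big(\kappa_k+\Lambda^{-s}\rho_k+\Lambda^{1-r}\chi_k\big).$$
Next, apply \eqref{tame} and \eqref{Uk} to
$\Gamma_{k+1}-\Id=(U_k-\Id)+(\Gamma_k-\Id)+(U_k-\Id)(\Gamma_k-\Id)$. We get
$$\chi_{k+1}\le C\big(\kappa_k+\rho_k+\Lambda^{1-r}\chi_k\big).$$
As $\Lambda^{1-r}\le\Lambda^{-2s}$, these two bounds imply $d_{k+1}\le C_1\kappa_k+C_1\Lambda^{-s}d_k$, with $C_1=C_1(s,I)$.

\step{Third step: the sampling times.} Fix $\Lambda\ge2C_1$, large enough for the first step. Under \eqref{hyp},
\begin{equation}\label{rec}
d_{k+1}\le C_1\kappa_k+\tfrac12\Lambda^{1-s}d_k .
\end{equation}
Since $d_0\le2\|W_0\|_{H^1}$, \eqref{kappa} and \eqref{rec} give
$$d_{k+1}\le C(\|W_0\|_{H^1}+\delta\eps_0)\le 2C\delta .$$
We fix $\delta$ so small that $2\delta$ and $2C\delta$ are at most $\Lambda^{-s-1}$. By induction, \eqref{hyp} and this bound hold for all $k$. Then \eqref{rec} and $\kappa_k\to0$ imply $d_k\to0$. If $W_0\in B^s_{2,\infty}$, then
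$N_{k+1}^{s-1}d_{k+1}\le O(1)+\frac12N_k^{s-1}d_k$, so $d_k=O(N_k^{1-s})$.

\step{Fourth step: all times.} During step $k$, Lemma~\ref{sweep} gives
$$M(t)-e_1=(Re_1-e_1)+RD(\sigma\omega)\big(W_k+(G_j-\Id)M_k\big)+R\mathcal EM_k .$$
Since $|\sigma|\le N_k$, we have $\|D(\sigma\omega)X\|_{H^1}\le C\|X\|_{N_k}$ for all $X\in H^1$. Lemma~\ref{product}, \eqref{JB} and \eqref{alg} give $\|(G_j-\Id)M_k\|_{N_k}\le C\|W_k\|_{N_k}\le C\Lambda\rho_k$. As $\eta_k\le\eps_k$, we obtain
$$\|M(t)-e_1\|_{H^1}\le C(\Lambda d_k+\eps_k)\qquad\text{throughout step }k.$$
This proves (a) and (b). Step $k$ ends at a time $O(N_k^s)$, and in case (c) the right hand side is $O(N_k^{1-s})$. This proves (c). \hfill$\Box$

\begin{rmq}
Each impulse of a sweep may be replaced by a constant field acting during a very short time. Lemma~\ref{sweep} remains true, except that during a kick the coefficient $c_j$ in $G_j$ is multiplied by a number in $[0,1]$. The proof above is unchanged. So the second mode can be run with piecewise constant controls.
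\end{rmq}

\subsection{The exact convergence rates}

No control, in open or closed loop, achieves the rate of Theorem~\ref{feedback} on a larger class of profiles.

\begin{theom}\label{rate}
Let $p$ be a point of the equator, $0<\gamma<1$ and $s=1/(1-\gamma)$. For $M^0\in H^1(I,\SSS^2)$, there is a control such that $\|M(t)-p\|_{H^1}=O(t^{-\gamma})$ as $t\to+\infty$ if and only if $M^0\in B^s_{2,\infty}(I)$.
\end{theom}

In particular, an $H^1$ error $O(1/t)$ is possible only if $M^0\in C^\infty(I)$. Exponential stabilization in $H^1$ is therefore impossible, even locally.

\step{Proof:} We may take $p=e_1$. Since $\gamma=(s-1)/s$, sufficiency is Theorem~\ref{feedback}(c). Conversely, assume that some control gives
$$\|W(t)\|_{H^1}\le C(1+t)^{-\gamma},\qquad t\ge0 .$$
We regularize the state at a late time and solve backward with the same control. Fix an integer $m>s$, and take the extension operator in $\Pi_N$ bounded up to the order $m$. Let $N$ be a large integer and $T=N^s$, so that $T^{-\gamma}=N^{1-s}$ and $T^{1-\gamma}=N$. Constants do not depend on $N$.

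Let $\tilde M=e_1+\tilde W$ be the solution of \eqref{bloch} on $[0,T]$ with final value
$$\tilde M(T)=\sqrt{1-|\Pi_NZ(T)|^2}\;e_1+\Pi_NZ(T),$$
and let $\Delta=\tilde M-M$. For large $N$, both $W(T)$ and $\Pi_NZ(T)$ are small in $H^1$. Then \eqref{JB} and Moser's composition estimate give
\begin{equation}\label{final}
\|\Delta(T)\|_{L^2}\le CN^{-s},\qquad \|\Delta(T)\|_{H^1}\le CN^{1-s},\qquad\|\tilde W(T)\|_{H^m}\le CN^{m-s}.
\end{equation}

Let $X=(X_1,X_2,X_3)$ be any $H^j(I,\RR^3)$ solution of \eqref{bloch}, with $j\ge1$. Its derivative $X^{(j)}$ in $\omega$ solves \eqref{bloch} with the source term $j\,e_3\times X^{(j-1)}$. Impulses do not change $\|X^{(j)}\|_{L^2}$, and between them
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|X^{(j)}\|_{L^2}^2=j\int_I\Big(X_1^{(j-1)}X_2^{(j)}-X_2^{(j-1)}X_1^{(j)}\Big)d\omega .
\end{equation}
The control is absent from this identity. Moreover each term contains the first component, whose variations near $e_1$ are quadratic by \eqref{sphere}.

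\step{First step: $\tilde M$ decays like $M$.} The norm $\ell=\|\Delta(t)\|_{L^2}$ is constant, and $\ell\le C/T$. By \eqref{sphere}, $\Delta_1=-\Delta\cdot(W+\Delta/2)$. Hence, with $b=\|W\|_{H^1}+\|\Delta\|_{H^1}$,
$$\|\Delta_1\|_{L^2}\le C\ell\,b,\qquad\|\Delta_1'\|_{L^2}\le C\|\Delta\|_{H^1}\,b .$$
So \eqref{energy} with $j=1$ gives $\big|\frac d{dt}\|\Delta\|_{H^1}\big|\le C\ell\,(\|W\|_{H^1}+\|\Delta\|_{H^1})$. By Gronwall's lemma, applied backward from $T$,
$$\|\Delta(t)\|_{H^1}\le Ce^{C\ell T}\big(N^{1-s}+\ell\,T^{1-\gamma}\big)\le CT^{-\gamma}.$$
Therefore $\|\tilde W(t)\|_{H^1}\le C(1+t)^{-\gamma}$ on $[0,T]$.

\step{Second step: the $H^m$ norm of $\tilde M$.} Let $\tilde x=1-\frac12|\tilde W|^2$ be the first component of $\tilde M$. By \eqref{tame}, $\|\tilde x^{(j)}\|_{L^2}\le C\|\tilde W\|_{H^1}\|\tilde W\|_{H^j}$ for $1\le j\le m$. Note that $m\ge2$, and put $\alpha=1/(m-1)$. Then \eqref{energy} with $j=m$ and interpolation give
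$$\Big|\frac d{dt}\|\tilde M^{(m)}\|_{L^2}^2\Big|\le C\|\tilde W\|_{H^1}\|\tilde W\|_{H^{m-1}}\|\tilde W\|_{H^m}\le C\|\tilde W\|_{H^1}^{1+\alpha}\|\tilde W\|_{H^m}^{2-\alpha}.$$
We have $s\big(1-\gamma(1+\alpha)\big)=\alpha(m-s)>0$, so the first step yields
$$\int_0^T\|\tilde W\|_{H^1}^{1+\alpha}dt\le CN^{\alpha(m-s)} .$$
Let $B=\sup_{[0,T]}\|\tilde W\|_{H^m}$, which is finite. Since $\|\tilde W\|_{H^m}\le C(1+\|\tilde M^{(m)}\|_{L^2})$, integration from $T$ and \eqref{final} give
$$B^2\le CN^{2(m-s)}+CB^{2-\alpha}N^{\alpha(m-s)}.$$
Thus $B\le CN^{m-s}$. So $M(0)=\tilde M(0)-\Delta(0)$ is a splitting as in \eqref{besov}. Since $M(0)$ and $M^0$ differ by a constant rotation, $M^0\in B^s_{2,\infty}$. \hfill$\Box$

\subsection{Obstruction for the other profiles}\label{obs}

We return to a general interval $I$, and identify $\SSS^2$ with the Riemann sphere through $w=(x+iy)/(1-z)$. Let $\mathcal B$ be the set of profiles of the form
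\begin{equation}\label{bad}
w^0(\omega)=P(\omega)+\lambda\exp(1/\cosh\omega),\qquad P\in\CC[\omega],\quad\lambda\in\CC\setminus\{0\}.
\end{equation}
These profiles are real analytic, and they are dense in $H^1(I,\SSS^2)$. Indeed, the image of an $H^1$ curve has zero area, so an arbitrarily small rotation makes it avoid $e_3$; and polynomials are dense in $H^1(I,\CC)$.

\begin{theom}\label{obstruction}
For every $M^0\in\mathcal B$ and every control, the following holds.
\begin{itemize}
\item[(a)] Let $f:I\to\SSS^2$ be real analytic and $t_n\to+\infty$. For almost every $\omega$ such that $M(t_n,\omega)\to f(\omega)$,
$$\liminf_{t\to+\infty}z(t,\omega)\le0\le\limsup_{t\to+\infty}z(t,\omega).$$
\item[(b)] Let $E$ be the set of $\omega$ for which $\lim_{t\to+\infty}M(t,\omega)$ exists. There is a point $p$ of the equator such that this limit is $p$ or $-p$ for almost every $\omega\in E$.
\item[(c)] If the total mass of the control on $[t,t+1]$, impulses included, is bounded uniformly in $t$, then $E$ has measure zero.
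\end{itemize}
\end{theom}

Part (a) shows that the excursions out of the southern hemisphere in \cite{BPR12} cannot be replaced by a motion that stays away from the equator. Part (c) applies to bounded controls. The asymptotic controllability to $e_3$ with such controls is left open in \cite{BCR}; part (c) excludes it when the convergence is pointwise and holds through all times.

The proof uses complex frequencies. With $\Omega=v-iu$, equation \eqref{bloch} reads
$$\dot w=i\omega w-\tfrac12\big(\Omega+\overline\Omega w^2\big).$$
Replace $\omega$ by $\zeta\in\CC$ and keep the same impulses. The flow $\Phi(t,\zeta)$ is a M\"obius map, given by a matrix of $SL_2(\CC)$ that is entire in $\zeta$. For fixed $t_0\ge0$ and $c\in(0,1]$, set
$$\Psi_t(\zeta)=\Phi(t_0,\zeta)\Phi(t,\zeta)^{-1},\qquad K(\omega)=\{\omega+a-ib:\ |a|<cb/2\}.$$
The next lemma is a version of Weyl's nested discs \cite[Chapter~9]{CL} that requires no bound on the control.

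\begin{lm}\label{weyl}
Assume that $z(t,\omega)\le-c$ for all $t\ge t_0$, and let $\mathcal C(t)=\{m\in\SSS^2:\ m\cdot M(t,\omega)\ge c/2\}$. For $\zeta\in K(\omega)$, the sets $\Psi_t(\zeta)\mathcal C(t)$, $t\ge t_0$, decrease to the single point
$$\Theta(\zeta)=\lim_{t\to+\infty}\Psi_t(\zeta)(-e_3).$$
The map $\Theta$ is holomorphic from $K(\omega)$ to the Riemann sphere.
\end{lm}

\noindent\textbf{Proof:} Let $m(t)\in\SSS^2$ be a trajectory for the frequency $\zeta=\omega+a-ib$. Since $i\zeta w=i\omega w+iaw+bw$, it solves \eqref{bloch} at the frequency $\omega$, with the additional term $a\,e_3\times m+b(e_3-m_3m)$. The function $\phi(t)=m(t)\cdot M(t,\omega)$ is unchanged by impulses, and
$$\dot\phi=a\,(e_3\times m)\cdot M+b\,(z-m_3\phi).$$
Thus $\dot\phi\le-\nu$ whenever $|\phi|\le c/2$, where $\nu=bc/2-|a|>0$.

It follows that the backward flow maps $\mathcal C(t)$ into $\mathcal C(t')$ for $t_0\le t'\le t$, so the sets are nested. It also follows that, if $t-t'=c/(2\nu)$, the backward flow maps the whole open hemisphere centered at $M(t,\omega)$ into $\mathcal C(t')$. By the Schwarz--Pick lemma, this map contracts the hyperbolic distances of the hemispheres by a factor less than $1$ that depends only on $c$. The caps $\mathcal C(t)$ have a fixed finite hyperbolic diameter, so the nested sets shrink to a point.

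This point is $\Theta(\zeta)$, because $-e_3\in\mathcal C(t)$. The maps $\zeta\mapsto\Psi_t(\zeta)(-e_3)$ are holomorphic with values in $\mathcal C(t_0)$, so $\Theta$ is holomorphic by Montel's theorem. \hfill$\Box$

\medskip
We need two classical facts on a Jordan domain with rectifiable boundary and a subset $F$ of this boundary of positive length \cite{Privalov}.
\begin{itemize}
\item (Khinchin--Ostrowski) Let $g_n$ be uniformly bounded holomorphic functions, continuous up to the boundary, that converge pointwise on $F$. Then they converge in the domain, and their limit has the nontangential boundary value $\lim g_n$ almost everywhere on $F$.
\item (Luzin--Privalov) A meromorphic function with nontangential limit $0$ on $F$ vanishes identically.
\end{itemize}

\noindent\textbf{Proof of Theorem~\ref{obstruction}:}

\step{First step: proof of (a).} Suppose that $M(t_n,\omega)\to f(\omega)$ and $\limsup z(t,\omega)<0$ on a set of positive measure. By Egorov's theorem, there are $c\in(0,1]$, $t_0$ and a compact set $F$ of positive measure such that $z\le-c$ on $[t_0,+\infty)\times F$ and $M(t_n)\to f$ uniformly on $F$. Let
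$$\mathcal O=\bigcup_{\omega\in F}K(\omega),\qquad\mathcal O_h=\mathcal O\cap\{\Im\zeta>-h\}.$$
The open set $\mathcal O$ is connected, because any two of the cones meet. By Lemma~\ref{weyl}, $\Theta$ is holomorphic on $\mathcal O$.

The map $f$ extends holomorphically to a neighborhood of $I$, with values in the Riemann sphere. Choose $h\in(0,1)$ so small that this neighborhood contains the closure of $\mathcal O_h$ and that, for large $n$,
\begin{equation}\label{incap}
f(\zeta)\cdot M(t_n,\omega)\ge1/2\qquad\text{for }\omega\in F,\ \zeta\in K(\omega),\ \Im\zeta>-h .
\end{equation}
Now replace $F$ by a compact subset of positive measure with diameter less than $ch$, on which $|M(t_0,\omega)-m_*|\le c/4$ for some fixed $m_*\in\SSS^2$. Then
$$\mathcal O_h=\{a-ib:\ (2/c)\,\mathrm{dist}(a,F)<b<h\}$$
is a Jordan domain with rectifiable boundary, and this boundary contains $F$.

Set $g_n(\zeta)=\Psi_{t_n}(\zeta)f(\zeta)$. By \eqref{incap} and Lemma~\ref{weyl}, the maps $g_n$ converge to $\Theta$ in $\mathcal O_h$, and they take their values in the cap $\{m\cdot m_*\ge c/4\}$. In a stereographic chart centered at $m_*$, they are therefore uniformly bounded, holomorphic, and continuous up to the boundary. For $\omega\in F$, $\Psi_{t_n}(\omega)$ is a rotation, so
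$$|g_n(\omega)-M(t_0,\omega)|=|f(\omega)-M(t_n,\omega)|\to0 .$$
By the Khinchin--Ostrowski theorem, $\Theta$ has the nontangential limit $M(t_0,\omega)$ almost everywhere on $F$. Hence $\theta(\zeta)=\Phi(t_0,\zeta)^{-1}\Theta(\zeta)$ is a meromorphic function on $\mathcal O$ with nontangential limit $w^0(\omega)$ almost everywhere on $F$.

Formula \eqref{bad} defines a holomorphic function $w^0$ on $\CC$ minus the points $i(\pi/2+k\pi)$, $k\in\mathbb Z$, which are essential singularities. By the Luzin--Privalov theorem, $\theta=w^0$ in $\mathcal O_h$. Hence $\theta=w^0$ in $\mathcal O$ minus these points. But $\mathcal O$ contains infinitely many of them, and $\theta$ is meromorphic there. This is a contradiction.

The case $\liminf z>0$ is identical, with $e_3$ in place of $-e_3$ and cones in the upper half-plane.

\step{Second step: proof of (b).} We may assume that $E$ has positive measure. Let $f(\omega)$ be the limit for $\omega\in E$. For $\omega_1,\omega_2,\omega_3\in E$, write $m^j=M(t,\omega_j)$. Scalar products and determinants are invariant under a common rotation. So they are unchanged by impulses, and
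\begin{align*}
\frac d{dt}\,m^1\cdot m^2&=(\omega_1-\omega_2)\,e_3\cdot(m^1\times m^2),\\
\frac d{dt}\det(m^1,m^2,m^3)&=\sum_{\text{cyclic}}\omega_1\,(e_3\times m^1)\cdot(m^2\times m^3).
\end{align*}
These functions are bounded and their derivatives converge, so the derivatives tend to $0$.

The first identity shows that the horizontal parts of the vectors $f(\omega)$ are parallel. Thus $f=Xp+Ye_3$ on $E$, with $p$ on the equator and $X^2+Y^2=1$. The second identity then shows that the three vectors $(\omega_jX(\omega_j),X(\omega_j),Y(\omega_j))$ always have zero determinant. Hence there is a real triple $(\alpha_1,\alpha_2,\alpha_3)\neq0$ such that
$$(\alpha_1\omega+\alpha_2)X(\omega)+\alpha_3Y(\omega)=0\qquad\text{on }E .$$
Suppose that $(\alpha_1,\alpha_2)\ne0$. Define the real analytic profile
$$g(\omega)=\frac{\alpha_3\,p-(\alpha_1\omega+\alpha_2)e_3}{\sqrt{\alpha_3^2+(\alpha_1\omega+\alpha_2)^2}}\quad\text{if }\alpha_3\neq0,\qquad g=e_3\quad\text{if }\alpha_3=0 .$$
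For all $\omega\in E$ but at most one, $f(\omega)=\pm g(\omega)$ and $g(\omega)\cdot e_3\ne0$. Part (a), applied to $g$ and to $-g$, shows that $E$ has measure zero, a contradiction. So $\alpha_1=\alpha_2=0$. Then $Y=0$ and $f=\pm p$ on $E$.

\step{Third step: proof of (c).} If $E$ has positive measure, then by (b) two frequencies $\omega_1\neq\omega_2$ have the same limit $q=\pm p$. The difference $X=m^1-m^2$ tends to $0$ and satisfies
$$\dot X=(ue_1+ve_2)\times X+e_3\times(\omega_1m^1-\omega_2m^2).$$
Its jump at an impulse $a$ is at most $|a||X|$. Integrate over $[t,t+1]$ and let $t\to+\infty$. The terms containing the control tend to $0$, and we get $(\omega_1-\omega_2)\,e_3\times q=0$. This is false, since $q$ is on the equator. \hfill$\Box$

\step{End of the proof of Theorem~\ref{class}:} Assume (i). By density, the neighborhood contains some $M^0\in\mathcal B$. By Theorem~\ref{obstruction}(b), $M_f(\omega)\in\{p,-p\}$ almost everywhere, with $p$ on the equator. Since $M_f$ is continuous, it is constant. \hfill$\Box$

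\section{Conclusion}\label{concl}

When the magnetization has to converge through all times, almost everywhere or in a stronger sense, the stabilizable $H^1$ profiles of the Bloch ensemble are the constant points of the equator. They attract every $H^1$ profile in the strong topology under an explicit feedback. For $0<\gamma<1$, the $H^1$ rate $t^{-\gamma}$ is achievable exactly on $B^{1/(1-\gamma)}_{2,\infty}$. The classification does not concern convergence in $L^2$ only, or convergence along a sequence of times.

Several questions remain. Our law is discontinuous, which is expected of a global law in view of the topological obstruction noted in \cite{BPR12}. Can a continuous law achieve the same rates locally? Can one law be optimal for all $\gamma$ at once? By Theorem~\ref{obstruction}(c), the mass of the control per unit time must be unbounded for the profiles in $\mathcal B$; how slowly can it grow? Finally, what replaces the equator for ensembles with more than two levels?

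\appendix

\section{Proofs of Lemmas~\ref{sweep} and~\ref{product}}\label{appA}

\noindent\textbf{Proof of Lemma~\ref{sweep}:} Let $\tau=1/(2n\eps)$, $R_\beta=\exp(\beta S(e_2))$ and $b=R_\beta e_3=\sin\beta\,e_1+\cos\beta\,e_3$. One cycle of a shift has the propagator
$$D(\pi)R_\beta\,e^{\tau\omega S(e_3)}R_{-\beta}=D(\pi)\,e^{\tau\omega S(b)}.$$
Since $b+D(\pi)b=\pm2\eps e_1$, two cycles give
$$e^{\tau\omega S(D(\pi)b)}\,e^{\tau\omega S(b)}=D(\pm\omega/n)+O(n^{-2}).$$
Here $\eps$ is fixed, and the estimate is uniform for $\omega$ in compact subsets of $\CC$. Each of these factors has norm $1+O(1/n)$. So a shift has the propagator $D(\pm\omega)+O(1/n)$. At its intermediate stages the propagator is $R\,(D(\sigma\omega)+O(1/n))$, with $\sigma$ between $0$ and $\pm1$ and
$$R\in\{\Id,\ R_{-\beta},\ D(\pi),\ R_{-\beta}D(\pi)\}.$$
In all cases $|Re_1-e_1|\le|\beta|\le2\eps$. The intermediate stages of a kick are $D(-\varphi)$ and $D(-\varphi)\exp A(c)$, and $D(-\varphi)$ fixes $e_1$.

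Now replace each shift of the sweep by $D(\pm\omega)$. By \eqref{DA},
$$\exp A(c_j)\,D(-j\omega)=D(-j\omega)\exp A(c_je^{ij\omega}).$$
By induction, the propagator is $D(-j\omega)G_{j-1}$ just before the kick $c_j$, and $D(-j\omega)G_j$ just after it. The last $N$ shifts turn $D(-N\omega)G_N$ into $G_N$.

There are $4N$ shifts, and the kicks are constant rotations. So the total error is $O(1/n)$ on compact subsets of $\CC$, uniformly in the coefficients $c_j$ and in the stage. By Cauchy's estimates it is $O(1/n)$ in $C^r(I)$. \hfill$\Box$

\step{Proof of Lemma~\ref{product}:} The map $A$ is $\RR$-linear and $\|A(c)\|=|c|$. Thus $A(c_je^{ij\omega})=a_je^{ij\omega}+\overline{a_j}e^{-ij\omega}$, with constant matrices $a_j$ such that $\|a_j\|\le|c_j|$. Let
$$\psi(\omega)=\sum_j|c_j|\,(e^{ij\omega}+e^{-ij\omega}),$$
so that $|\psi|_1\le2|\xi|_1$ and $\|\psi\|_{H^m(\TT)}\le2\|\xi\|_{H^m(\TT)}$.

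Expand the exponentials in $G_j$ and group the terms by their degree $n$ in the coefficients. The Fourier coefficients of the part of degree $n$ are bounded in norm by those of $\psi^n/n!$. For $G_N$, the part of degree $1$ is $A(\xi)$. Since
$$(1+|j_1+\dots+j_n|)^m\le n^m\sum_l(1+|j_l|)^m,$$
Young's convolution inequality gives $\|\psi^n\|_{H^m(\TT)}\le Cn^{m+1}|\psi|_1^{n-1}\|\psi\|_{H^m(\TT)}$. Dividing by $n!$ and summing over $n\ge1$, or over $n\ge2$, gives the two estimates. \hfill$\Box$

\section{Proof of Proposition~\ref{first}}\label{appB}

A kick can send any point of $\SSS^2$ to $e_1$, and it does not change $\mathcal L$. So we consider a step with $M(\omega_*)=e_1$ and $\|M-e_1\|_{H^1}>\delta$.

\step{First step: a lower bound for $J$.} We have $J=(M\times M')\times e_1$, so $|J|\le|M'|$. Differentiating $x^2+|Z|^2=1$ gives $J\cdot Z=-x'$, so $|x'|\le|J|$.

If $\|J\|_{L^1}\le1/2$, then $x\ge1/2$ on $I$. In that case $xZ'=J+x'Z$ gives $|Z'|\le4|J|$, hence $|M'|\le5|J|$. Poincar\'e's inequality then yields $\delta<C\|M'\|_{L^2}\le5C\|J\|_{L^2}$. If $\|J\|_{L^1}>1/2$, the Cauchy--Schwarz inequality bounds $\|J\|_{L^2}$ from below. In both cases
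\begin{equation}\label{coercive}
\|J\|_{L^2}\ge c_\delta>0,
\end{equation}
where $c_\delta$ depends only on $\delta$ and $I$. Since $\Pi_N\mathcal J\to\mathcal J$ in $H^1$, the step is well defined.

\step{Second step: decrease of $\mathcal L$.} Put $a=\mu\|J\|_{L^2}\le\mu\sqrt{\mathcal L}\le\mu_0$. By \eqref{JB}, $|\xi|_1+\|\xi\|_{H^1(\TT)}\le Ca$, which is at most $1$ for small $\mu_0$. By Lemmas~\ref{sweep} and~\ref{product}, the propagator $U$ of the step satisfies $\|U-\Id-A(\xi)\|_{H^1}\le Ca^2$. Therefore
$$\|U'\|_{L^2}\le Ca,\qquad\|U^{T}U'-A(\xi')\|_{L^2}\le Ca^2 .$$
By \eqref{DA}, $M'\cdot A(\xi')M=\xi'\cdot J$. The choice of $N$ gives $\int_I\xi'\cdot J\le-\frac\mu2\|J\|_{L^2}^2$. The new value of $\mathcal L$ is thus
$$\|M'+U^TU'M\|_{L^2}^2\le\mathcal L-\mu\|J\|^2_{L^2}+C(1+\sqrt{\mathcal L})\,\mu^2\|J\|_{L^2}^2\le\mathcal L-\frac\mu2\|J\|_{L^2}^2,$$
provided that $\mu_0$ is small enough in terms of $r$ and $I$.

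So $\mathcal L$ never exceeds its initial value $\mathcal L^0$ at the measurements. By \eqref{coercive}, each sweep decreases it by at least $\mu_0c_\delta^2/(2+2\mathcal L^0)$. Hence there are finitely many sweeps, and at most one kick step before each of them and after the last. \hfill$\Box$

\end{document}
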